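\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\se}{\sigma_{\epsilon}}
\newcommand{\TV}[1]{\left\|#1\right\|_{TV}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Bernstein-von Mises Theorem\\ for Synthetic Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayesian synthetic controls deliver a predictive distribution for the outcome
that a treated unit would have had without treatment. The main theorem of Martinez and
Vives-i-Bastida (2022) states that, in a linear factor model with a growing donor pool,
the Bayes prediction is consistent and the predictive distribution merges in total
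variation with its maximum likelihood counterpart. We give a one-page proof that uses no
outside limit theorem. The posterior and the maximum likelihood estimator (MLE) both fit
the pre-treatment data almost as well as the prior mean, and one second moment calculation
shows that all weights with this property recover the treated unit. The proof removes the
restriction on the prior variances and the conditions on the design, two of which are
incompatible in the original statement. It also extends to Dirichlet priors.
\end{abstract}

\section{Introduction}

A synthetic control (\citet{ag2003}, \citet{adh2010}) predicts the untreated outcome of a
treated unit by a weighted sum of the outcomes of untreated donors. The weights are learned
before the intervention, and the gap between outcome and prediction afterwards estimates
the treatment effect. With one treated unit, the idiosyncratic shock in this gap never
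averages out. Inference is therefore a prediction problem.

Three lines of work bear on it. First, frequentist intervals have been built by
\citet{cwz2021} and \citet{cft2021}, and \citet{ferman2021} shows that the estimated
weights recover the factor loadings of the treated unit when some diluted weights do.
Second, \citet{ghosal1999} and \citet{bontemps2011} prove Bernstein-von Mises (BvM)
theorems for regressions of growing dimension with sufficiently flat priors. Third,
\citet{mv2022}, henceforth MV, propose a Bayesian synthetic control and state a BvM result
for it, their Theorem 6. It allows arbitrarily tight priors, so the regression theorems do
not cover it. Among later papers, \citet{lee2026} and \citet{bonander2026} prove posterior
consistency for other Bayesian procedures.

To our knowledge, the argument in MV is the only one that has been given for their theorem.
It studies the population weights, derives a rate and a normal limit for the MLE from
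\citet{heshao2000}, extends that limit to a random direction, and then combines the
entropic central limit theorem of \citet{barron1986} with Pinsker's inequality. Here we
start from a different question: \textit{what does good pre-treatment fit imply, whatever
method produced the weights?}

Our first contribution is to show that the answer gives the whole theorem. The fit of every
weight vector is a quadratic form in one sample covariance matrix of standard normals, and
that matrix is close to the identity. Good fit therefore forces good prediction. The
posterior mean and the MLE fit well because each solves an optimization problem. No limit
theory for the weights is needed. The complete proof is in Appendices \ref{app:fit} and
\ref{app:bvm}.

Our second contribution concerns the statement. Two hypotheses of MV contradict each other,
and we prove the conclusion without either. MV also leave the two distributions being
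compared partly implicit. We define them, and we treat two variants of the statement in
supplementary results on which the main proof does not depend.

The ingredients are not new. Comparing the fit of an estimator with that of diluted weights
is the idea behind Proposition 3.1 of \citet{ferman2021}, which is the closest precedent
for the frequentist half of our argument. Controlling all linear predictors through one
second moment matrix is the device of \citet{gr2004}, and its relative error form is
standard in random design regression (\citet{hkz2014}). What we add is the observation
that this comparison, averaged over the posterior, proves the BvM result directly.

Section 2 sets up the model and relates fit to prediction. Section 3 states the BvM result
and its variants, and Section 4 concludes. Proofs are in the appendix.

\section{The Frequentist Synthetic Control}

\subsection{Linear factor model}

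Unit 1 is treated after period $T_0$, and units $2,\dots,J+1$ are donors. As in MV,
untreated outcomes are $Y_{it}(0)=\lambda_iF_t+\epsilon_{it}$, where
\begin{itemize}
\item[\textbf{(A1)}] the factors $F_t$ are i.i.d.\ $N(0,\sigma^2)$;
\item[\textbf{(A2)}] the shocks $\epsilon_{it}$ are i.i.d.\ $N(0,\se^2)$ and independent
of the factors.
\end{itemize}
The constants $\sigma,\se>0$ are fixed. Limits are taken as $T_0,J\to\infty$, and the
loadings $\lambda_i\in\R$ may change along the sequence. We write $y_t=Y_{1t}(0)$,
$x_t=(Y_{2t}(0),\dots,Y_{J+1,t}(0))'$ and $\lambda=(\lambda_2,\dots,\lambda_{J+1})'$. The
pre-treatment data are $\Y=\{(y_t,x_t)\}_{t\le T_0}$. Without a subscript, $y$, $x$ and $F$
refer to period $T_0+1$, so they are independent of $\Y$. The norm $\|\cdot\|$ is Euclidean
for vectors and spectral for matrices, and $\TV{P-Q}=\sup_B|P(B)-Q(B)|$.

The \textit{fit} and the \textit{risk} of weights $w\in\R^J$ are
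\begin{align*}
L(w)&=\frac1{T_0}\sum_{t\le T_0}(y_t-x_t'w)^2,\\
R(w)&=\E(x'w-\lambda_1F)^2=\sigma^2(\lambda_1-\lambda'w)^2+\se^2\|w\|^2 .
\end{align*}
Let $\tilde w$ minimize $R$ and put $\tilde\Sigma=\se^2+R(\tilde w)$. Since
$\E(y_t-x_t'w)^2=\se^2+R(w)$, joint normality gives
$y_t\,|\,x_t\sim N(x_t'\tilde w,\tilde\Sigma)$. Thus $(\tilde w,\tilde\Sigma)$ is the true
parameter of the regression of the treated unit on the donors.

\subsection{Fit and prediction}

\begin{theorem}[Fit implies prediction]\label{thm:fit}
Assume \textbf{A1-A2} and $J^2/T_0\to0$.
\begin{enumerate}
\item There are random variables $\delta\pto0$ such that, simultaneously for all
$w\in\R^J$,
\begin{equation}\label{eq:sandwich}
(1-\delta)\{\se^2+R(w)\}\le L(w)\le(1+\delta)\{\se^2+R(w)\}.
\end{equation}
\item If a probability distribution $\Pi$ on $\R^J$ depends only on $\Y$ and satisfies
$\int L\,d\Pi\le\se^2+o_p(1)$, then
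\[
\int R\,d\Pi\pto0\qquad\text{and}\qquad\int|x'w-\lambda_1F|\,\Pi(dw)\pto0 .
\]
\end{enumerate}
\end{theorem}

In words, no weights can fit much better than the noise level $\se^2$, and any weights that
reach this level recover the factor component of the treated unit. We apply Theorem
\ref{thm:fit} twice: to the posterior, and to the point mass at the MLE.

\subsection{Inference}

The MLE $(\hat w,\hat\Sigma)$ is any measurable maximizer of
$-\frac12\log(2\pi\Sigma)-L(w)/(2\Sigma)$ over a parameter space
$\Theta\subset\R^J\times(0,\infty)$ that contains the true parameter. MV take $\Theta$
compact, which we allow but do not require.

The estimated treatment effect $Y_{1,T_0+1}(1)-x'\hat w$ misses the true effect by
$y-x'\hat w$. Let $H$ be the exact finite sample distribution of this error. As is usual in
BvM theorems, we place the sampling distribution at the estimate. We also consider its
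feasible plug-in version:
\[
\Phi^{MLE}(B)=H(B-x'\hat w),\qquad \hat\Phi^{MLE}=N(x'\hat w,\hat\Sigma).
\]

\section{The Bayesian Synthetic Control}

\subsection{Bayesian Model}

The model of MV treats the donor outcomes as regressors and sets
\[
y_t\,|\,x_t,w\sim N(x_t'w,\sigma_y^2),\qquad w_j\sim N(\mu_j,\tau_j^2),
\]
independently over $t$ and $j$, for given $\sigma_y,\tau_j>0$ and
$\mu=(\mu_2,\dots,\mu_{J+1})'$. Let $D=T_0^{-1}\sum_{t\le T_0}x_tx_t'$ and
$K=(\sigma_y^2/T_0)\,\mathrm{diag}(\tau_j^{-2})$. By Bayes' rule, the posterior $\Pi$ has
density proportional to
\begin{equation}\label{eq:post}
\exp\left\{-\frac{T_0}{2\sigma_y^2}\Big[L(w)+(w-\mu)'K(w-\mu)\Big]\right\}.
\end{equation}
Hence $\Pi=N(m,V)$, where the Bayes estimator $m$ minimizes the expression in square
brackets and $V=(\sigma_y^2/T_0)(D+K)^{-1}$.\footnote{The closed forms displayed in MV
differ from these. For instance, their posterior variance does not involve the donor
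outcomes. We work with the posterior that their model implies.} The posterior predictive
distribution of the missing outcome $y$ is
\[
Q=\int N(x'w,\sigma_y^2)\,\Pi(dw).
\]

\subsection{Bernstein-von Mises Result}

Let $P^*=N(\lambda_1F,\se^2)$, the true distribution of $y$ given $(\Y,x,F)$.

\begin{theorem}[BvM]\label{thm:bvm}
Assume \textbf{A1-A2} and
\begin{enumerate}
\item \textbf{Prior conditions}: $\|\mu\|\to0$ and $\sigma_y\to\se$;
\item \textbf{Convex recovery}: $\lambda_1-\lambda'\mu\to0$.
\end{enumerate}
If $J^2/T_0\to0$, then for any prior variances $\tau_j^2$,
\[
x'm-\lambda_1F\pto0\qquad\text{and}\qquad\TV{\Phi^{MLE}-Q}\pto0 .
\]
More precisely, each of $Q$, $\Phi^{MLE}$ and $\hat\Phi^{MLE}$ is at total variation
distance $o_p(1)$ from $P^*$.
\end{theorem}

Theorem \ref{thm:bvm} gives both conclusions of Theorem 6 in MV. The common limit $P^*$,
with mean $\lambda_1F$ and variance $\se^2$, is the one at which their argument aims. The
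validity of credible sets follows at once. If $C$ depends on $(\Y,x)$ and $Q(C)=1-\gamma$,
then $\Pr(y\in C)=\E P^*(C)\to1-\gamma$ by bounded convergence. Subtracting $C$ from the
observed outcome gives a set with the same coverage for the treatment effect.

Our hypotheses are weaker than theirs. MV also assume $J^2\log J=o(T_0)$,
$\sum_j\tau_j^2=O(J^\alpha)$ for some $0<\alpha<1$, and the conditions of their Corollary
5.1. The latter consist of three conditions on the donor outcomes, uniformly bounded
loadings, and $\|\lambda\|_1/\|\lambda\|^2\to0$. The last two cannot hold together, because
$\|\lambda\|^2\le\|\lambda\|_1\max_j|\lambda_j|$. Theorem \ref{thm:bvm} uses none of these
conditions. Its own hypotheses hold, for example, when all loadings equal one,
$\mu_j=1/J$ and $\sigma_y=\se$.

The rate can be relaxed at the price of one citation. The proof uses it only to obtain
$J/T_0\to0$ and $\delta\pto0$, where $\delta$ is defined in Appendix \ref{app:fit}. For a
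$T_0\times p$ matrix of independent standard normals with $p\le T_0$ and any $u\ge0$, all
singular values lie within $\sqrt p+u$ of $\sqrt{T_0}$ with probability at least
$1-2e^{-u^2/2}$ (\citet{vershynin2012}, Corollary 5.35). With $p=J+2$, this shows that
Theorem \ref{thm:bvm} holds whenever $J/T_0\to0$.

\subsection{Two variants}

The theorem of MV concerns a fixed prior mean and a Gaussian posterior. They also suggest
drawing the prior mean from $Dir(1)$, the uniform distribution on the simplex
$\Delta^J\subset\R^J$, and their software puts this prior on the weights themselves (see
\citet{lee2026} on the distinction). Theorem \ref{thm:fit} does not require $\Pi$ to be
Gaussian, so only the fit has to be checked again.

\begin{theorem}[Dirichlet priors]\label{thm:dir}
Assume the hypotheses of Theorem \ref{thm:bvm} for some $\mu\in\Delta^J$, and let the
loadings be uniformly bounded. Replace the prior by $\nu\sim Dir(1)$ and either $w=\nu$ or
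$w_j\,|\,\nu\sim N(\nu_j,\tau_j^2)$ independently. Then the conclusions of Theorem
\ref{thm:bvm} hold for the resulting posterior mean $m$ and predictive distribution $Q$.
\end{theorem}

Here the researcher need not know $\mu$. It is enough that such weights exist.

Some displays in MV concern the prediction $x'w$ rather than the outcome $y$. One could
therefore also compare the two methods with the new shock left out. Let $\hat w$ be the
unconstrained MLE. Given all donor outcomes, it is the least squares estimator in a normal
regression, so $x'(\hat w-\tilde w)$ is exactly $N(0,\tilde\Sigma\,x'D^{-1}x/T_0)$. The
distributions to compare become
\[
\Phi^\circ=N\big(x'\hat w,\ \tilde\Sigma\,x'D^{-1}x/T_0\big),\qquad
Q^\circ=N(x'm,\ x'Vx).
\]

\begin{theorem}[BvM without the new shock]\label{thm:fine}
Assume the hypotheses of Theorem \ref{thm:bvm}.
\begin{enumerate}
\item If $\min_j\tau_j^2\ge c/\sqrt{T_0}$ for a constant $c>0$, then
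$\TV{\Phi^\circ-Q^\circ}\pto0$.
\item If $\lambda_2$ is bounded, then for each $0<\alpha<1$ there are prior variances with
$\sum_j\tau_j^2=J^\alpha+o(1)$ for which $\TV{\Phi^\circ-Q^\circ}\pto1$.
\end{enumerate}
\end{theorem}

Statement (1) covers priors that spread a total variance $J^\alpha$ evenly over the donors,
since $J^{\alpha-1}\ge1/\sqrt{T_0}$ eventually. Statement (2) shows that the condition of
MV on the total variance is not enough for this finer comparison. Both statements have
analogues in the Gaussian sequence model, including the scale $1/\sqrt{T_0}$
(\citet{bontemps2011}, Section 5.1).

\section{Conclusion}

The Bayesian and the maximum likelihood synthetic control agree in large samples for a
simple reason. Both fit the pre-treatment outcomes down to the noise level, and in the
factor model this determines the prediction. The argument applies to any distribution over
weights with that fit. It does rely on independence over time and on a donor pool that is
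small relative to $T_0$. We have not treated serially dependent factors or larger pools.

\newpage
\centerline{\Large\bf Appendix}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Theorem \ref{thm:fit}}\label{app:fit}

\textbf{Statement (1)}: The vectors
$g_t=(F_t/\sigma,\epsilon_{1t}/\se,\dots,\epsilon_{J+1,t}/\se)'$ are i.i.d.\
$N(0,I_{J+2})$, and
\[
y_t-x_t'w=a'g_t,\qquad a=\big(\sigma(\lambda_1-\lambda'w),\ \se,\ -\se w'\big)',\qquad
\|a\|^2=\se^2+R(w).
\]
So $L(w)=a'Ga$ with $G=T_0^{-1}\sum_{t\le T_0}g_tg_t'$, and \eqref{eq:sandwich} holds with
$\delta=\|G-I\|$. Each entry of $G-I$ has mean zero and variance at most $2/T_0$. Since
$\delta^2$ is at most the sum of the squared entries, $\E\delta^2\le2(J+2)^2/T_0\to0$.

\medskip\noindent
\textbf{Statement (2)}: Integrating \eqref{eq:sandwich} gives
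$(1-\delta)(\se^2+\int R\,d\Pi)\le\se^2+o_p(1)$, so $\int R\,d\Pi\pto0$. Let
$Z=\int|x'w-\lambda_1F|\,\Pi(dw)$. As $(x,F)$ is independent of $\Y$, Jensen's inequality
gives $\E[Z^2\,|\,\Y]\le\int R\,d\Pi$. By Markov's inequality and bounded convergence,
$\Pr(Z>\eta)\le\E\min\{1,\eta^{-2}\int R\,d\Pi\}\to0$ for every $\eta>0$. \qed

\section{Proof of Theorem \ref{thm:bvm}}\label{app:bvm}

The hypotheses give $R(\tilde w)\le R(\mu)\to0$. Hence $\tilde\Sigma\to\se^2$, and by
\eqref{eq:sandwich} both $L(\mu)$ and $L(\tilde w)$ tend to $\se^2$ in probability.

\medskip\noindent
\textbf{The posterior fits.} Since $m$ minimizes the bracket in \eqref{eq:post}, we have
$L(m)\le L(\mu)$. Also $\tr(DV)\le\tr((D+K)V)=\sigma_y^2J/T_0$. Therefore
\begin{equation}\label{eq:postfit}
\int L\,d\Pi=L(m)+\tr(DV)\le L(m)+\sigma_y^2J/T_0
\end{equation}
is at most $\se^2+o_p(1)$. Theorem \ref{thm:fit} now yields the first conclusion:
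\begin{equation}\label{eq:postpred}
|x'm-\lambda_1F|\le\int|x'w-\lambda_1F|\,\Pi(dw)\pto0 .
\end{equation}

\noindent
\textbf{The MLE fits.} Comparing its likelihood with that of the true parameter gives
\[
\log\hat\Sigma+L(\hat w)/\hat\Sigma\le\log\tilde\Sigma+L(\tilde w)/\tilde\Sigma
=\log\se^2+1+o_p(1).
\]
With $u=L(\hat w)/\hat\Sigma$, this reads $\log(L(\hat w)/\se^2)+(u-1-\log u)\le o_p(1)$.
When $\delta<1$, the first term is at least $\log(1-\delta)$ by \eqref{eq:sandwich}, and
the second is non-negative. So both are $o_p(1)$, which means $L(\hat w)\pto\se^2$ and
$u\pto1$. Together with Theorem \ref{thm:fit} for the point mass at $\hat w$, this gives
\begin{equation}\label{eq:mle}
\hat\Sigma\pto\se^2,\qquad R(\hat w)\pto0,\qquad x'\hat w-\lambda_1F\pto0 .
\end{equation}

\noindent
\textbf{Total variation.} For real $a,b$ and $r,s>0$,
\begin{equation}\label{eq:tv}
\TV{N(a,s^2)-N(b,r^2)}\le\big(|a-b|+|s-r|\big)/r .
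\end{equation}
Indeed, moving the mean at variance $r^2$ costs $\Pr(|N(0,1)|\le|a-b|/(2r))\le|a-b|/r$. At
equal means, the wider density is at least $\rho=\min(r,s)/\max(r,s)$ times the narrower
one, so changing the variance costs at most $1-\rho\le|s-r|/r$.

Take $b=\lambda_1F$ and $r=\se$. Averaging \eqref{eq:tv} over $\Pi$ and using
\eqref{eq:postpred} gives $\TV{Q-P^*}\pto0$, while \eqref{eq:mle} gives
$\|\hat\Phi^{MLE}-P^*\|_{TV}\pto0$. Finally, given $\Y$, the error $y-x'\hat w$ is
$N(0,\se^2+R(\hat w))$, and $H$ is the average of this law over $\Y$. So \eqref{eq:tv},
\eqref{eq:mle} and bounded convergence give
\[
\TV{\Phi^{MLE}-P^*}\le\E\min\big\{1,\sqrt{R(\hat w)}/\se\big\}
+|x'\hat w-\lambda_1F|/\se\pto0 .
\]
The triangle inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:dir}}

By Appendix \ref{app:bvm}, it suffices to show $\int L\,d\Pi\le\se^2+o_p(1)$. We use the
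prior mass argument familiar from Gibbs posteriors (see, e.g., \citet{jt2008}).

Let $M=L$ if $w=\nu$, and let $M(\nu)=\min_w[L(w)+(w-\nu)'K(w-\nu)]$ otherwise. In both
cases $M\le L$. Write $\pi$ for $Dir(1)$ and $\beta=T_0/(2\sigma_y^2)$. Integrating out $w$
shows that the posterior of $\nu$ is proportional to $e^{-\beta M}d\pi$. Let $\bar M$ be
the posterior mean of $M(\nu)$. Then $\int L\,d\Pi\le\bar M+\sigma_y^2J/T_0$. This is
immediate if $w=\nu$, and otherwise follows from \eqref{eq:postfit} applied conditionally
on $\nu$.

The set $B=(1-1/J)\mu+(1/J)\Delta^J$ lies in $\Delta^J$ and has $\pi(B)=J^{-(J-1)}$. The
function $R$ is convex and, as the loadings are bounded, uniformly bounded on $\Delta^J$.
Hence $\sup_BR\le R(\mu)+O(1/J)\to0$, and $\sup_BL\pto\se^2$ by \eqref{eq:sandwich}.
Jensen's inequality under the posterior gives
\[
e^{\beta\bar M}\le\frac{\int e^{\beta M}e^{-\beta M}\,d\pi}{\int e^{-\beta M}\,d\pi}
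\le\frac{\exp(\beta\sup_BL)}{\pi(B)} .
\]
Thus $\bar M\le\sup_BL+2\sigma_y^2J\log J/T_0=\se^2+o_p(1)$. \qed

\section{Proof of Theorem \ref{thm:fine}}

Let $\Omega=\E xx'=\sigma^2\lambda\lambda'+\se^2I$. Since $x_t$ is a linear function of
$g_t$, Appendix \ref{app:fit} gives $(1-\delta)\Omega\preceq D\preceq(1+\delta)\Omega$. In
particular $\|D^{-1}\|=O_p(1)$.

\medskip\noindent
\textbf{Statement (1)}: Here $\|K\|=O(T_0^{-1/2})$, so $D\preceq D+K\preceq(1+o_p(1))D$.
As $\sigma_y^2/\tilde\Sigma\to1$, the ratio of the variances of $Q^\circ$ and $\Phi^\circ$
tends to one in probability. The first order conditions for $m$ and $\hat w$ give
$D(m-\hat w)=K(\mu-m)$. By the Cauchy-Schwarz inequality,
\[
\frac{(x'm-x'\hat w)^2}{x'D^{-1}x/T_0}\le T_0(m-\hat w)'D(m-\hat w)
\le T_0\|K\|^2\,\|D^{-1}\|\,\|\mu-m\|^2 .
\]
This is $o_p(1)$, because $\|\mu\|\to0$ and $\se^2\|m\|^2\le R(m)\le\int R\,d\Pi\pto0$. Now
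apply \eqref{eq:tv}.

\medskip\noindent
\textbf{Statement (2)}: Take $\tau_2^2=J^\alpha$ and $\tau_j^2=1/(T_0\tr\Omega)$ for
$j\ge3$. Bounding $D+K$ below by the diagonal matrix $\|D^{-1}\|^{-1}I+K$ gives
\[
T_0\,x'Vx\le\sigma_y^2\|D^{-1}\|\,Y_{2,T_0+1}(0)^2+\|x\|^2/\tr\Omega=O_p(1).
\]
On the other hand, $x'D^{-1}x\ge x'\Omega^{-1}x/(1+\delta)\pto\infty$, since
$x'\Omega^{-1}x\sim\chi^2_J$. The standard deviations $s$ of $Q^\circ$ and $r$ of
$\Phi^\circ$ therefore satisfy $s/r\pto0$. The interval $x'm\pm\sqrt{rs}$ has
$Q^\circ$-probability at least $1-s/r$ by Chebyshev's inequality. Its
$\Phi^\circ$-probability is at most $\sqrt{s/r}$, because the density of $\Phi^\circ$ is at
most $1/(2r)$. \qed

\end{document}
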